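# The Most Powerful Two-armed Bandit A/B Test: A Logarithmic Gain from Skewness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-armed bandit A/B test multiplies each observed treatment difference by an adaptively chosen sign and compares the sum with a critical value. In the limit, the critical value is the same for all policies, and a simple policy is optimal in each class of tests. This paper asks which policy is most powerful when each policy receives its own exact critical value. For skewed outcomes, the maximal power exceeds that of the first-order optimal policy by an explicit multiple of $(\log n)/\sqrt n$. The constant is proportional to the absolute skewness and to a total variation distance that measures the information discarded by the statistic. We construct a policy that attains it. We also derive an Edgeworth expansion for the largest type-I error over all policies, and determine the largest power at the nominal critical value.

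## 1. Introduction

This paper determines, to second order, the most powerful tests in the two-armed bandit framework of Wang et al. (2025). In that framework, a policy attaches a sign to each treatment difference before seeing it, and the signed sum is the test statistic. The task is to maximize power over policies, with each critical value chosen to control the type-I error. Wang et al. observe that the critical value is asymptotically free of the policy. The constant policy is then optimal among one-tailed tests, and the policy that follows the sign of the running sum is optimal among two-tailed tests.

Their motivating experiments can have only a few hundred units, and they measure revenue, which is often skewed. Under skewness, the two arms have different null distributions although their means and variances agree. A policy can therefore move its own critical value. It is natural to ask whether this freedom produces any power once the level is held exactly.

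The question raises three difficulties. First, the payoff is an indicator, so the effect of skewness is singular near the end of the experiment. Second, under the alternative, the arm with the better skewness may have the worse mean. Third, a policy sees all past observations, so it can track the likelihood ratio and trade size against power along each path.

### 1.1. Related works

The strategic central limit theorem and its use in testing are due to Chen, Feng and Zhang (2022) and Chen, Yan and Zhang (2023). Extensions cover pseudo outcomes and permutations (Wang et al., 2025), weighted statistics (Zhang et al., 2025) and high-dimensional means (Chen, Liu and Yao, 2026). The optimality statements in this literature concern limiting power.

The closest probabilistic results fall into three groups.

1. For martingales with bounded increments and deterministic conditional variances, Bolthausen (1982) showed that the normal approximation error is $O(n^{-1/2}\log n)$ and that this order is attained. See El Machkouri and Ouchti (2007) and Su and Sun (2026) for extensions. The idea of changing the skewness of the increments near a threshold comes from Bolthausen's example.
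2. Armstrong and Zeitouni (2016) bound local probabilities of controlled martingales by comparing the value function with approximate solutions. We use that method, and Lemma A2 below is a variant of their Corollary 1.2. Rates under sublinear expectations (Fang et al., 2019; Song, 2026) concern Lipschitz payoffs.
3. Park and Yoshida (2023) give asymptotic expansions for batched bandits under a given policy.

These works do not optimize power over policies under a size constraint. Finally, in classical testing, first-order efficient tests of equal size typically have the same power up to $o(n^{-1/2})$ (Bickel, Chibisov and van Zwet, 1981). We show that the analogous statement fails within each class of bandit tests.

### 1.2. Contributions

- Our main result, Theorem 3, gives the maximal power at exact level, including the sharp constant of its $(\log n)/\sqrt n$ term, and a policy that attains it.
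- Theorem 2 gives the maximal rejection probability at the nominal critical value. Its logarithmic shift halves between the null and a local alternative.
- Theorem 1 expands the worst-case type-I error up to $o(n^{-1/2})$. The usual Edgeworth polynomial is replaced by an explicit non-polynomial function.

### 1.3. Paper organization

Section 2 treats nominal critical values and Section 3 treats exact ones. Section 4 evaluates the constants, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2. Bandit tests with nominal critical values

### 2.1. Testing hypotheses

We use the oracle setting of Wang et al. (2025, Section 2.2), with known variance $\sigma^2$ and average treatment effect $\mu$. Write
$$D_i=\frac{Y_i^{(1)}-Y_i^{(0)}}{\sigma}=\delta+\varepsilon_i,\qquad \delta=\frac\mu\sigma,\qquad \kappa=\sqrt n\,\delta .$$
The hypotheses are $\mathcal H_0:\mu\le0$ and $\mathcal H_1:\mu>0$. As in that paper, critical values are calibrated at $\mu=0$.

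**Assumption 1** (Moments). The $\varepsilon_i$ are i.i.d. copies of a fixed variable $\varepsilon$ with mean $0$, variance $1$ and $\mathbb E|\varepsilon|^3\log(1+|\varepsilon|)<\infty$. We write $\gamma=\mathbb E\varepsilon^3$.

A policy $\pi$ selects an arm $\eta_i\in\{-1,1\}$ using $D_1,\dots,D_{i-1}$ and independent randomization. Let $S_j=\sum_{i\le j}\eta_iD_i$ and $T_n=S_n/\sqrt n$. We treat two classes together.

- **Class I** rejects when $T_n>c$. Its *baseline* arm is always $+1$, which gives the $z$-test. Here we set $\langle x\rangle=x$ and $\iota=0$.
- **Class III** rejects when $|T_n|>c$. Its baseline arm is $\operatorname{sgn}(S_{i-1})$, which gives the TAB test of Wang et al. Here we set $\langle x\rangle=|x|$ and $\iota=1$.

Their Class II is the mirror image of Class I. We take $\operatorname{sgn}(0)=1$; this convention does not affect the baseline value of $|T_n|$. With $\Phi$ and $\phi$ the standard normal distribution function and density, the limiting rejection probability of the baseline policy is
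$$\beta(c,\kappa)=\Phi(\kappa-c)+\iota\, e^{2\kappa c}\,\Phi(-\kappa-c).$$

### 2.2. Steering via skewness

We first describe the mechanism informally. Let $B=c\sqrt n$. Suppose that the current sum is $x$ and that $k$ observations remain after the next one. In Class I, the chance of rejection is near $\Phi(y)$ with $y=(x-B)/\sqrt k$. Choosing arm $\eta$ contributes about
$$\eta\Big\{\delta+\frac{\gamma}{6k}(y^2-1)\Big\}\frac{\phi(y)}{\sqrt k}. \tag{1}$$
For $k\ll1/\delta$ the skewness term dominates. The right-skewed arm is then better far from the threshold, on either side, and the left-skewed arm is better near it. This suggests the *steering rule*
$$\eta=(\text{baseline arm})\times\operatorname{sgn}(\gamma)\times\operatorname{sgn}\{(\langle x\rangle-B)^2-k\}. \tag{2}$$
Under this rule, the skewness term in (1) has integral $a/k$ over $x$, where
$$a=\frac{|\gamma|}{6}\int|\phi''|=\frac23\,\phi(1)\,|\gamma|\approx0.161\,|\gamma| .$$
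Summing over $k$ produces a logarithm. Let $\pi^{(m)}$ use (2) when $1\le k<m$ and the baseline arm otherwise. In particular, $\pi^{(1)}$ is the baseline policy.

### 2.3. Type-I error and power

Let $q$ be the even function with $q(0)=0$ and
$$q'(y)=\begin{cases}2a\,\dfrac{\Phi(y)-1/2}{\phi(y)}-\dfrac{|\gamma|}{3}\,y,&0\le y\le1,\\[3mm] \dfrac{|\gamma|}{3}\,y-2a\,\dfrac{\Phi(-y)}{\phi(y)},&y\ge1.\end{cases}$$

**Theorem 1.** *Suppose Assumption 1 holds and $\varepsilon$ is not supported on $h\mathbb Z$ for any $h>0$. There is a constant $b$, depending only on the law of $\varepsilon$, such that uniformly in $c\in\mathbb R$,*
$$\sup_\pi\mathbb P_0(T_n>c)=\Phi(-c)+\frac{\phi(c)}{\sqrt n}\,\{a\log n+b+q(c)\}+o(n^{-1/2}).$$
*If $\gamma=0$ and $\varepsilon$ is not symmetric, then $b>0$.*

For symmetric $\varepsilon$, all policies have exactly the same null law. In the setting of Theorem 1, any asymmetry lets a policy inflate the size by order $n^{-1/2}$, and skewness adds a logarithm.

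**Theorem 2.** *Suppose Assumption 1 holds. Let $m^*=\min(n,\lfloor1/\delta\rfloor)$, with $m^*=n$ when $\delta=0$. In both classes, the following hold uniformly for $c$ in a compact subset of $(0,\infty)$ and $\kappa$ in a bounded subset of $[0,\infty)$.*

(i) **Steered policies.** *Uniformly in $1\le m\le m^*$, the policy $\pi^{(m)}$ satisfies*
$$\mathbb P_\delta(\langle T_n\rangle>c)=\beta\Big(c-\frac{a\log m}{\sqrt n},\,\kappa\Big)+O(n^{-1/2}).$$

(ii) **Maximal rejection probability.**
$$\sup_\pi\mathbb P_\delta(\langle T_n\rangle>c)=\beta\Big(c-\frac{a\log m^*}{\sqrt n},\,\kappa\Big)+O(n^{-1/2}).$$

Put $\omega_n=(\log n)/\sqrt n$. The shift in (ii) is $a\omega_n$ under the null and about $a\omega_n/2$ for fixed $\kappa>0$. By (i), however, $\pi^{(m)}$ shifts its size and its power alike, so calibration removes its logarithmic advantage. A gain at exact level requires a different policy.

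## 3. Bandit tests with exact critical values

Fix $\alpha\in(0,1/2)$ and $\kappa>0$, and let $\delta=\kappa/\sqrt n$. For either class, define
$$\beta_n^*=\sup\big\{\mathbb P_\delta(\langle T_n\rangle>c):\ (\pi,c)\text{ satisfies }\mathbb P_0(\langle T_n\rangle>c)\le\alpha\big\}.$$

**Assumption 2** (Finite information). The variable $\varepsilon$ has a positive, absolutely continuous density $f_\varepsilon$ with $J=\int(f_\varepsilon')^2/f_\varepsilon<\infty$.

By the Cauchy–Schwarz inequality, $J\ge1$, with equality only for the normal law. Let $z$ solve $\beta(z,0)=\alpha$, and define
$$p_\kappa=-\partial_c\beta(z,\kappa),\qquad p_0=(1+\iota)\phi(z),\qquad \nu=\frac{p_\kappa}{p_0},\qquad \Lambda_j=\prod_{i\le j}\frac{f_\varepsilon(D_i-\delta)}{f_\varepsilon(D_i)}.$$
Under the null and the baseline policy, the limiting likelihood ratio, given that the statistic equals $z$, has the law of
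$$\Lambda^*=\exp\{\kappa(z-\iota\ell)+\kappa\sqrt{J-1}\,N-\kappa^2J/2\}.$$
Here $N$ is standard normal, and $\ell$ is independent of $N$ with $\mathbb P(\ell>l)=\phi(z+l)/\phi(z)$ for $l\ge0$. Direct integration gives $\mathbb E\Lambda^*=\nu$. Set
$$\Delta=\mathbb E\,(1-\Lambda^*/\nu)^+ .$$
In the limit experiment, $\Delta$ is the total variation distance between the null and alternative laws of the data, given that the statistic equals its critical value.

The following procedure steers toward rejection only on paths that favor the alternative.

> **Algorithm 1: Likelihood-guided steering.**
> 1. Set $m=\lfloor\sqrt n/\kappa\rfloor$ and use the baseline arm for the first $n-m$ observations.
> 2. If $\Lambda_{n-m}>\nu$, use the arm prescribed by $\pi^{(m)}$ for each remaining observation. Otherwise use the opposite arm each time.
> 3. Reject if $\langle T_n\rangle>c$.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold in both classes.*

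(i) **Baseline power.** *Calibrated to size exactly $\alpha$, the baseline test has power $\beta(z,\kappa)+O(n^{-1/2})$.*

(ii) **Optimal power.**
$$\beta_n^*=\beta(z,\kappa)+\Big\{\frac23\,\phi(1)\,|\gamma|\,p_\kappa\,\Delta+o(1)\Big\}\frac{\log n}{\sqrt n}.$$

(iii) **Attainment.** *For a suitable $c=z+\{a\,\mathbb P(\Lambda^*>\nu)-a/2+o(1)\}\,\omega_n$, Algorithm 1 has size at most $\alpha$ for large $n$ and attains the expansion in (ii).*

In Class I, the constant is
$$a\,p_\kappa\Delta=\frac23\,\phi(1)\,|\gamma|\,\phi(z-\kappa)\Big\{2\Phi\Big(\frac\kappa2\sqrt{J-1}\Big)-1\Big\}.$$
In both classes it is positive exactly when $\gamma\ne0$, because skewness forces $J>1$.

**Remark 1.** By Theorem 2(i), when $\gamma\neq0$ the baseline test needs asymptotically
$$\frac{2a\,p_\kappa\Delta}{\kappa\,\partial_\kappa\beta(z,\kappa)}\,\sqrt n\log n$$
additional observations to reach power $\beta_n^*$. This is its deficiency in the sense of Hodges and Lehmann (1970). Algorithm 1 obtains this saving by changing only $O(\sqrt n)$ arms.

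**Remark 2.** These are comparisons within a class, and they agree with the limiting optimality statements of Wang et al. When $f_\varepsilon$ is known and skewed, the unrestricted Neyman–Pearson test beats both classes at first order.

## 4. Numerical illustration

We evaluate the leading terms for Class III with $\alpha=0.05$, so that $z\approx1.96$. These values come from the formulas above; no simulations were run.

At the nominal critical value, the worst-case size inflation is $2a\phi(z)\omega_n\approx0.019|\gamma|\omega_n$. At $\kappa=z$ we have $p_\kappa\approx0.421$. By Jensen's inequality, $\Delta$ is at least its value at $J=1$, which is about $0.22$. The gain at exact level is therefore at least about $0.015|\gamma|\omega_n$. For $n=400$ and $|\gamma|=2$, each term is about one percentage point, although terms of order $n^{-1/2}$ can be comparable at that sample size.

## 5. Conclusion

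We have solved the optimization problem behind the two-armed bandit framework up to $o(n^{-1/2}\log n)$. A policy attaining this precision follows the baseline until about $\sqrt n$ observations remain, then uses skewness to move borderline paths in the direction of the likelihood ratio. The results concern the oracle statistic calibrated at $\mu=0$, and Algorithm 1 uses the error density. Estimated nuisance quantities and exact size control over all $\mu<0$ are not covered.

# Supplementary Materials

## A1. Theoretical proof

### A1.1. Preliminary

Throughout, $n$ is large, $0\le\delta\le\bar\kappa/\sqrt n\le1$, and time indices are at most $n$. Constants $C$ depend only on the law of $\varepsilon$, on $\bar\kappa$ and on the range of $c$. Let $g_t$ be the $N(0,t)$ density. For bounded Borel $h$, put
$$P_\eta h(x)=\mathbb E\,h(x+\eta(\delta+\varepsilon)),\qquad Mh=\max(P_1h,P_{-1}h).$$
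Backward induction gives $M^jh(x)=\sup_\pi\mathbb E_\delta h(x+S_j)$. The operator $M$ is monotone and sublinear, and it commutes with translations.

We measure errors in the equivalent, translation-invariant norms
$$\|h\|_{(r)}=\int\sup_{|u|<r}|h(x+u)|\,dx\quad(r\ge1),\qquad \|h\|=\|h\|_{(1)} .$$
They dominate the $L^1$ and supremum norms, and $\|h_1*h_2\|\le\|h_1\|_{L^1}\|h_2\|$. We write $\mathcal O(e)$ for a function of norm at most $Ce$. Two elementary facts are used repeatedly.

- If $|h(y)|\le e^{-y^2/4}$ and $t\ge r^2$, then $\|h(\cdot/\sqrt t)\|_{(r)}\le C\sqrt t$, with $C$ free of $r$.
- By the integral form of Taylor's remainder, for $j\geq2$ the norm of $h(\cdot+u)-\sum_{i<j}u^ih^{(i)}/i!$ is at most $\min\{|u|^j\|h^{(j)}\|,\,2|u|^{j-1}\|h^{(j-1)}\|\}$. The same holds for $\|\cdot\|_{(r)}$.

Let $\xi=1+|\varepsilon|$ and $e_k=k^{-1}\mathbb E[\xi^3\min(1,\xi/\sqrt k)]$. Then $k^{-3/2}\le e_k=o(1/k)$. Splitting the sum at $k=\xi^2$ gives $\sum_ke_k\le C\,\mathbb E[\xi^3(1+\log\xi)]<\infty$.

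**Lemma A1.** *Let $h=h_1+h_2$, where $\|h_1^{(j)}\|\le Ck^{(1-j)/2}$ for $1\le j\le4$ and $\|h_2^{(j)}\|\le Ck^{-j/2}$ for $1\le j\le3$. Then*
$$P_\eta h=h+\tfrac12h''+\eta\delta h_1'+\tfrac16\eta\gamma h_1'''+\mathcal O(e_k+\delta k^{-1/2}).$$

*Proof.* Expand $h_1$ to third order and $h_2$ to second order. The expected remainders are $\mathcal O(e_k)$. The first three moments of the increment are $\eta\delta$, $1+\delta^2$ and $\eta\gamma+O(\delta)$. ∎

**Lemma A2.** *For $h\ge0$ and $0\le j\le n$, we have $\|M^jh\|\le C\|h\|$ and $\sup_xM^jh(x)\le C\|h\|/\sqrt{j+1}$. In particular, every policy satisfies*
$$\mathbb E_\delta h(S_j)\le C\|h\|/\sqrt{j+1}. \tag{A1}$$

*Proof.* Fix an integer $r\ge2$, and put $K=r^2$ and $\chi=\mathbf 1_{[0,r)}$. Let $A_j$ be the least constant such that, for all $i\le j$,
$$\|M^i\chi\|_{(r)}\le A_jr,\qquad \sup M^i\chi\le A_jr\,(K+i)^{-1/2}.$$
It is finite because $Mh\le P_1h+P_{-1}h$ for $h\geq0$. Any $h\ge0$ is bounded by $\sum_lc_l\chi(\cdot-lr)$, where $c_l$ is its supremum on $[lr,lr+r)$ and $r\sum_lc_l\le\|h\|_{(r)}$. Hence both inequalities extend to $h$, with $A_j\|h\|_{(r)}$ in place of $A_jr$.

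For $k\ge K$, let $h_k=|Mg_k-g_{k+1}|$. Taylor's formula and the heat equation give $\|h_k\|_{(r)}\le C(k^{-3/2}+\delta k^{-1/2})$, with $C$ free of $r$. Moreover,
$$\chi\le \frac{r\,g_K}{\phi(1)},\qquad M^jg_K\le g_{K+j}+\sum_{i<j}M^{j-1-i}h_{K+i}.$$
Summing directly in the first case, and splitting at $i=j/2$ in the second, gives
$$\sum_{i<j}\|h_{K+i}\|_{(r)}\le C\Big(\frac1r+\delta\sqrt j\Big),\qquad \sum_{i<j}\frac{\|h_{K+i}\|_{(r)}}{\sqrt{K+j-1-i}}\le\frac{C(r^{-1}+\delta\sqrt j)}{\sqrt{K+j}}.$$
Therefore $A_j\le C_1+C_1(r^{-1}+\delta\sqrt j)A_j$, with $C_1$ free of $r$. Take $r\ge4C_1$. Then $A_j\le2C_1$ whenever $\delta\sqrt j\le1/(4C_1)$.

Any $j\le n$ splits into a bounded number of blocks satisfying this restriction. Iterating over the blocks proves the norm bound. The supremum bound follows from the longest block, since $M$ does not increase suprema. ∎

### A1.2. Proof of Theorem 1

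*Step I. An approximate solution.* Let $\psi=q\phi$. Differentiating the formula for $q'$ gives
$$(\psi'+y\psi)'=2a\phi-|\gamma\phi''|/3 .$$
Thus $\psi''$ is Lipschitz, and $\psi$ and its first three derivatives are bounded by $Ce^{-y^2/4}$. For $t\ge1$ define
$$v_t(x)=\Phi(y)+t^{-1/2}\psi(y),\qquad y=\frac{x+a\log t}{\sqrt t}.$$
Since $\partial_ty=at^{-3/2}-y/(2t)$, the equation for $\psi$ yields
$$\partial_tv_t=\tfrac12v_t''+\tfrac16t^{-3/2}|\gamma\phi''(y)|+at^{-2}\psi'(y).$$
Both the last term and $\partial_t^2v_t$ are $\mathcal O(t^{-3/2})$. Lemma A1 now gives
$$P_\eta v_k-v_{k+1}=\frac{\eta\gamma\phi''(y)-|\gamma\phi''(y)|}{6k^{3/2}}+\mathcal O(e_k+\delta). \tag{A2}$$
The fraction is nonpositive and vanishes for at least one arm. The Class I steering arm with threshold $0$ satisfies $\eta\gamma\phi''(x/\sqrt k)\ge0$. For that arm, the fraction has absolute value at most
$$\tfrac13|\gamma|k^{-3/2}\,|\phi''(y)-\phi''(x/\sqrt k)|=\mathcal O(k^{-3/2}\log k). \tag{A3}$$

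*Step II. A bounded remainder.* For the rest of this proof, $\delta=0$. Let $V_k=M^k\mathbf 1_{(0,\infty)}$. This function is nondecreasing, and the quantity in the theorem is $V_n(-c\sqrt n)$. For any bounded Borel functions $u_k$, iterating $Mh_1-Mh_2\le M(h_1-h_2)^+$ gives
$$(V_n-u_n)^\pm\le M^{n-K}(V_K-u_K)^\pm+\sum_{k=K}^{n-1}M^{n-1-k}|Mu_k-u_{k+1}|. \tag{A4}$$
By (A2), $\|Mv_k-v_{k+1}\|\le Ce_k$. Also $\|V_1-v_1\|<\infty$.

Let $V_n^{s}(x)$ be the probability that $x+S_n>0$ under the Class I steering rule with threshold $0$, started from $x$. Inequality (A4) also holds for $V^s$ if $Mu_k$ is replaced by $P_\eta u_k$ for the chosen arm. Lemma A2, (A2) and (A3) therefore give
$$\|V_n-v_n\|+\|V_n^s-v_n\|\le C. \tag{A5}$$

*Step III. Convergence from below.* The numbers $b_K=\int(V_K-v_K)$ are bounded. Let $b=\limsup_Kb_K$. The function $U_K=V_K-v_K(\cdot+b_K)$ has integral zero and bounded norm.

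Let $\Sigma_L$ be a sum of $L$ independent copies of $\varepsilon$ with independent fair signs. Its summands are nonlattice by assumption. Stone's (1965) local limit theorem states that, for fixed $\tau\in(0,1)$,
$$\sup_x\big|\sqrt L\,\mathbb P(x<\Sigma_L\le x+\tau)-\tau\phi(x/\sqrt L)\big|\to0 .$$
Let $\rho_L$ be the density of $\Sigma_L$ plus an independent uniform variable on $[0,\tau]$. By Scheffé's lemma, $t_L:=\|\rho_L-g_L\|_{L^1}\to0$.

Choosing arms at random is a policy, and $V_K$ is nondecreasing. Hence $V_{K+L}\ge\rho_L*V_K$. Taylor's formula gives $\|\rho_L*v_K-v_{K+L}\|\le C(\tau+L/\sqrt K)$. Thus the functions
$$u_k=v_k(\cdot+b_K)+g_{k-K}*U_K,\qquad k\ge K+L,$$
satisfy $\|(V_{K+L}-u_{K+L})^-\|\le C(\tau+t_L+L/\sqrt K)$. Since $\|P_\eta g_j-g_{j+1}\|\le Cj^{-3/2}$, they also satisfy
$$\|Mu_k-u_{k+1}\|\le Ce_k+C(k-K)^{-3/2}.$$
Finally, $\int U_K=0$ implies
$$\|g_j*U_K\|\le C\int\min(1,|x|/\sqrt j)\,|U_K(x)|\,dx\to0\qquad(j\to\infty).$$
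Put $Z_n=V_n-v_n(\cdot+b)$. By (A4) and Lemma A2,
$$\limsup_n\|Z_n^-\|\le C\Big(|b-b_K|+\tau+t_L+\frac L{\sqrt K}+\sum_{k\ge K}e_k+\frac1{\sqrt L}\Big).$$
Let $K\to\infty$ along a subsequence with $b_K\to b$, then $L\to\infty$, then $\tau\to0$. This proves $\|Z_n^-\|\to0$.

*Step IV. Uniform convergence.* We have $\limsup_n\int Z_n=0$, so $\|Z_n\|_{L^1}=\int Z_n+2\int Z_n^-\to0$. By monotonicity of $V_n$,
$$Z_n(x)\le\frac1\tau\int_0^\tau|Z_n(x+u)|\,du+\int_0^\tau|v_n'(x+b+u)|\,du .$$
Hence $\|Z_n^+\|\le3\|Z_n\|_{L^1}/\tau+C\tau$, and so $\|Z_n\|\to0$.

Apply (A4) with $K=\lfloor n/2\rfloor$ and $u_k=v_k(\cdot+b)$. The supremum bound in Lemma A2 and $e_k=o(1/k)$ give $\sup|Z_n|=o(n^{-1/2})$. Expanding $v_n(b-c\sqrt n)$ proves the stated formula.

If $\gamma=0$, then $v_n=\Phi(\cdot/\sqrt n)$ and $b=\lim_n\int(V_n-V_0)$. Since $\int(P_\eta V_k-V_k)=0$,
$$\int(V_{k+1}-V_k)=\frac12\int|P_1V_k-P_{-1}V_k|\ge0 .$$
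For $k=0$, this is positive unless $\varepsilon$ is symmetric. ∎

### A1.3. Proof of Theorem 2

Call nonnegative functions $(h_k)_{0\le k<n}$ *negligible* if
$$\sup_\pi\sum_k\mathbb E_\delta h_k(S_{n-k-1})=O(n^{-1/2}).$$
By (A1), it suffices that $\sum_k\|h_k\|\le C$ and that $\|h_k\|\le C/n$ for $k\ge n/2$. Since $m\delta\le1$, this covers norms of each of the orders
$$e_k,\quad k^{-3/2}\log k,\quad\delta k^{-1/2},\quad n^{-1},\quad\delta\mathbf 1\{k<m\},\quad mk^{-2}\mathbf 1\{k\ge m\}.$$
A single term with $\|h_k\|\le C$ and $\sup h_k\le C/\sqrt{k+1}$ is also negligible.

*Step I. Construction.* Let $\lambda=B-a\log m$, so that $B/2\le\lambda\le B$. Fix a smooth function $\zeta$ equal to $0$ on $(-\infty,-1/4]$ and to $1$ on $[-1/8,\infty)$. Define
$$w_t(x)=\Phi(y)+\frac{\gamma}{6\sqrt t}\,\phi''(y),\qquad y=\frac{x+\delta t-\lambda}{\sqrt t},$$
$$r_t(x)=e^{2\delta\lambda}\,\Phi\Big(-\frac{x+\delta t+\lambda}{\sqrt t}\Big)\,\zeta(x/B).$$
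Set
$$f_k=\begin{cases}v_k(\cdot-B)+\iota r_k,&1\le k<m,\\ w_k+\iota r_k,&m\le k\le n.\end{cases}$$
Let $F_k(x)=f_k(\langle x\rangle)$, $F_0(x)=\mathbf 1\{\langle x\rangle>B\}$ and $d_k^\eta=P_\eta F_k-F_{k+1}$. Telescoping gives, for every policy and $0\le j\le n$,
$$\mathbb E_\delta F_j(S_{n-j})=F_n(0)+\sum_{k=j}^{n-1}\mathbb E_\delta\, d_k^{\eta_{n-k}}(S_{n-k-1}), \tag{A6}$$
where $F_n(0)=\beta(\lambda/\sqrt n,\kappa)+O(n^{-1/2})$. Define the nonnegative weight
$$G_k(x)=g_k(\langle x\rangle+\delta k-\lambda)\,(1-\iota e^{-2\lambda|x|/k}).$$
We claim that there is a negligible sequence $(h_k)$ with the following properties.

- **(a)** The arm chosen by $\pi^{(m)}$ has $|d_k^\eta|\le h_k$.
- **(b)** If $m=m^*$, both arms have $d_k^\eta\le h_k$. For $k\ge m$, the non-baseline arm has $d_k^\eta\le h_k-\delta G_k$.
- **(c)** If $\delta=0$ and $m=1$, then for $k\geq1$ the non-baseline arm has $|d_k^\eta(x)|\le h_k(x)+Ck^{-1}g_{2k}(\langle x\rangle-B)$.

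Properties (a) and (b), with (A6) at $j=0$, prove the theorem. Property (c) is needed for Theorem 3.

The term $k=0$ has bounded norm and is negligible. The change of formula at $k=m$ contributes $v_m(\cdot-B)-w_m$, which has bounded norm and supremum $O(m^{-1/2})$. It is therefore negligible too.

*Step II. Reflection in Class III.* Since $d_k^\eta(x)=d_k^{-\eta}(-x)$, we may take $x\ge0$, where the baseline arm is $+1$.

On the support of $r_t$ we have $x+\delta t+\lambda\ge\max(|x|,B/4)$. Gaussian decay then gives
$$|r_t^{(j)}(x)|\le Cn^{-j/2}e^{-x^2/(4n)},\qquad j\le4,\quad 1\le t\le n .$$
On $x\ge0$, we also have $\partial_tr_t=r_t''/2+\delta r_t'$. Hence, on $x\geq0$,
$$P_\eta r_k-r_{k+1}=(\eta-1)\delta r_k'+\mathcal O(1/n),\qquad r_k'(x)=-e^{-2\lambda x/k}g_k(x+\delta k-\lambda). \tag{A7}$$

The second identity shows that $\Phi((x+\delta k-\lambda)/\sqrt k)+r_k(x)$ has zero derivative at $0$. The function $f_k$ differs from it by a correction term with factor $k^{-1/2}$ and, for $k<m$, by a shift of at most $1+a\log(m/k)$ in the first summand. Therefore
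$$|f_k'(0)|\le Ck^{-1}\{1+\log(n/k)\}e^{-n/(Ck)}\le C/n .$$
Gaussian decay likewise gives $|f_k''|\le C/n$ on $[-B/4,B/4]$. As $f_k$ is bounded, it follows that $|f_k(t)-f_k(-t)|\le C(t+t^2)/n$ for all $t\ge0$.

An increment, whose size is at most $\xi$, can cross zero from $x$ only if $x<\xi$. Thus, on $x\ge0$,
$$|P_\eta F_k(x)-P_\eta f_k(x)|\le Cn^{-1}\mathbb E[\xi^2\mathbf 1\{x<\xi\}]=\mathcal O(1/n).$$
We may therefore replace $F_k$ by $f_k$ when computing $d_k^\eta$.

*Step III. The two time ranges.* For $1\le k<m$, the term $\delta r_k'$ is $\mathcal O(\delta)$, so (A2), (A3) and (A7) give (a) and (b).

For $k\ge m$, use
$$\partial_tw_t=\tfrac12w_t''+\delta w_t'+\tfrac16\gamma t^{-3/2}\phi''(y),\qquad\partial_t^2w_t=\mathcal O(t^{-3/2}).$$
By Lemma A1 and (A7), up to a negligible error,
$$d_k^\eta=(\eta-1)\Big\{\delta G_k+\frac{\gamma}{6}k^{-3/2}\phi''(y)\Big\}.$$
This proves (a) and (c). For (b), it remains to show that
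$$\big(\tfrac13k^{-3/2}|\gamma\phi''(y)|-\delta G_k\big)^+ \tag{A8}$$
is negligible. Here $m=m^*<n$, so $m\ge1/(2\delta)$.

In Class I, and on $x\ge B/4$ in Class III, we have $G_k\ge k^{-1/2}\phi(y)/C$. The inequality $(s-t)^+\le s^2/(4t)$ bounds the norm of (A8) there by $C/(\delta k^2)\le Cm/k^2$. On $0\le x\le B/4$ in Class III, (A8) is at most $Cn^{-3/2}$ and so is $\mathcal O(1/n)$. ∎

### A1.4. Proof of Theorem 3

Under Assumption 2, $T_n$ has no atoms. Theorem 2(i) with $m=1$ shows that the exact baseline critical value is $z+O(n^{-1/2})$, and part (i) follows.

Now let $m=m^*=\lfloor1/\delta\rfloor$, so that $\log m=\frac12\log n+O(1)$. Consider a sequence of tests with $c\to z$. Let $I_k$ indicate that observation $n-k$ receives the non-baseline arm.

We use two standard consequences of finite Fisher information. First, $\rho=\sqrt{\Lambda_1}$ satisfies
$$\mathbb E_0(\rho-1)^2=2\,\mathbb E_0(1-\rho)\le J\delta^2/4. \tag{A9}$$
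Second, for fixed $t\in(0,1]$, under $\mathbb P_0$,
$$\log\Lambda_{\lfloor nt\rfloor}=-\delta\sum_{i\le nt}\frac{f_\varepsilon'}{f_\varepsilon}(D_i)-\frac{\kappa^2Jt}2+o_P(1), \tag{A10}$$
and $\mathbb P_0$ and $\mathbb P_\delta$ are mutually contiguous (van der Vaart, 1998, Chapters 6 and 7).

*Step I. The last $m$ observations.* Put
$$x=\langle S_{n-m}\rangle-B,\qquad u=\Phi(x/\sqrt m),\qquad s=a(\log m)\,g_m(x).$$
Let $Q_0$ and $Q_\delta$ be the rejection probabilities under the two hypotheses, given the history at time $n-m$. We claim that
$$|Q_0-u-\vartheta s|+|Q_\delta-Q_0|\le h(S_{n-m}),\qquad\|h\|\le C, \tag{A11}$$
for some history-dependent $\vartheta\in[-1,1]$. For Algorithm 1, we may take $\vartheta=1$ if $\Lambda_{n-m}>\nu$ and $\vartheta=-1$ otherwise.

In Class I, $1-V_m(-x)\le Q_0\le V_m(x)$, with $V_m$ the null value function of Section A1.2. The two branches of Algorithm 1 give $Q_0=V_m^s(x)$ and, by reflection about the threshold, $Q_0=1-V_m^s(-x)$. By (A5), both $V_m(x)$ and $V_m^s(x)$ equal $u+s+\mathcal O(1)$. This bounds the first term of (A11).

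In Class III, take $S_{n-m}\ge0$ by symmetry. If $S_{n-m}\ge B/2$, Doob's inequality shows that the sum stays positive except with probability $m/S_{n-m}^2$. While it is positive, the two classes have the same steering rule and rejection event. If $S_{n-m}<B/2$, rejection has probability at most $4m/B^2$ in both classes. The resulting error is at most $Cm/(B+|S_{n-m}|)^2$, whose norm is at most $Cm/B\le C$.

For the second term, (A9) and the Cauchy–Schwarz inequality give, for any event $E$ determined by the last $m$ steps,
$$|\mathbb P_\delta(E)-\mathbb P_0(E)|\le C\delta\sqrt m\,\{\mathbb P_\delta(E)+\mathbb P_0(E)\}^{1/2}.$$
Take $E$ to be rejection if $x\le0$ and acceptance if $x>0$. Either event requires $|S_n-S_{n-m}|\ge|x|$. Burkholder's inequality and $m\delta\le1$ give $\mathbb E|S_n-S_{n-m}|^3\le Cm^{3/2}$ under both conditional laws. Hence
$$|Q_\delta-Q_0|\le C\delta\sqrt m\,\min\{1,(\sqrt m/|x|)^{3/2}\}=\mathcal O(\delta m)=\mathcal O(1).$$
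This proves (A11). By (A1), the size $\alpha_n$ and the power $\beta_n$ of the test satisfy
$$\begin{aligned}\alpha_n&=\mathbb E_0u+\mathbb E_0[\vartheta s]+O(n^{-1/2}),\\ \beta_n&=\mathbb E_\delta(u+s)-\mathbb E_0[\Lambda_{n-m}(1-\vartheta)s]+O(n^{-1/2}).\end{aligned}\tag{A12}$$

As functions of $S_{n-m}$, we have $F_m=u+s+\mathcal O(1)$. Thus (A6) and property (b) give
$$\mathbb E_\delta(u+s)\le\beta(c,\kappa)+\tfrac12ap_\kappa\omega_n+o(\omega_n). \tag{A13}$$
By property (a), equality holds if $I_k=0$ for all $k\ge m$.

Next apply the construction of Section A1.3 with zero drift and no steering. Its function at index $m$ is $u+\mathcal O(1)$, so (A6) and properties (a) and (c) give
$$|\mathbb E_0u-\beta(c,0)|\le\frac C{\sqrt n}+C\sum_{k=m}^{n-1}\frac1k\,\mathbb E_0\big[I_k\,g_{2k}(\langle S_{n-k-1}\rangle-B)\big]. \tag{A14}$$

*Step II. A joint local limit theorem.* Suppose that $\sum_kI_k=o_P(n)$ under $\mathbb P_0$. We show that, whenever $k\to\infty$ and $k=o(n)$,
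$$\sqrt n\,\mathbb E_0\big[\varphi(\Lambda_{n-k})\,g_k(\langle S_{n-k}\rangle-B)\big]\to p_0\,\mathbb E\varphi(\Lambda^*) \tag{A15}$$
for every bounded Borel $\varphi$ that is almost surely continuous at $\Lambda^*$. This asserts weak convergence of finite measures on $(0,\infty)$. It therefore suffices to treat smooth $\varphi$ that are constant near $0$ and near $\infty$. Constants in this step may depend on $\varphi$.

For such $\varphi$, uniformly in $l>0$,
$$|\varphi(l\rho^2)-\varphi(l)|\le C|\rho-1|,\qquad|\varphi(l\rho^2)-\varphi(l)-2l\varphi'(l)(\rho-1)|\le C(\rho-1)^2 .$$
By (A9), $\mathbb E_0\varphi(l\rho^2)-\varphi(l)=O(\delta^2)$. Put
$$\tilde g_j=g_j(\cdot-B)+\iota g_j(\cdot+B),\qquad\Gamma_j=\sqrt n\,\mathbb E_0[\varphi(\Lambda_{n-j})\,\tilde g_j(S_{n-j})].$$
The conditional one-step change of the product has three parts. The change in $\tilde g$ is bounded by a function of norm $Cj^{-3/2}$, and the change in $\varphi$ by one of norm $C\delta^2$. The cross term is bounded by one of norm $C\,\mathbb E_0|(\rho-1)\varepsilon|\,\|\tilde g_j'\|\le C\delta j^{-1/2}$. Summing with (A1) gives, for fixed $\tau\in(0,1/2)$,
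$$|\Gamma_k-\Gamma_{\lceil\tau n\rceil}|\le C(k^{-1/2}+\sqrt\tau). \tag{A16}$$

To find the limit of $\Gamma_{\lceil\tau n\rceil}$, let $X_j=\sum_{i\le j}(1-2I_{n-i})\varepsilon_i$. By Doob's inequality, $X_j$ differs from $\sum_{i\le j}\varepsilon_i$ by $o_P(\sqrt n)$, uniformly in $j$. In Class I, $S_j=X_j$. In Class III, $|S_j|=\big||S_{j-1}|+X_j-X_{j-1}\big|$, and induction gives
$$0\le|S_j|-\Big(X_j-\min_{0\le i\le j}X_i\Big)\le\max_{i\le j}|\varepsilon_i|=o_P(\sqrt n).$$
The score $-f_\varepsilon'/f_\varepsilon$ has variance $J$ and covariance $1$ with $\varepsilon$. Donsker's theorem and (A10) therefore give
$$\Big(\frac{\langle S_{\lfloor nt\rfloor}\rangle}{\sqrt n},\ \log\Lambda_{\lfloor nt\rfloor}\Big)\Rightarrow\Big(W_t+\iota\ell_t,\ \kappa W_t+\kappa\sqrt{J-1}\,W'_t-\frac{\kappa^2Jt}2\Big).$$
Here $W$ and $W'$ are independent Brownian motions, and $\ell_t=-\min_{v\le t}W_v$. Denote the limiting pair by $(R_t,\log\Lambda(t))$. Then
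$$\Gamma_{\lceil\tau n\rceil}\to\mathbb E\big[\varphi(\Lambda(1-\tau))\{g_\tau(R_{1-\tau}-z)+\iota g_\tau(R_{1-\tau}+z)\}\big].$$
By the reflection principle, $(W_t+\ell_t,\ell_t)$ has density $2t^{-1}(r+l)g_t(r+l)$ on $(0,\infty)^2$. Using this density in Class III, and the normal density in Class I, the last expectation tends to $p_0\mathbb E\varphi(\Lambda^*)$ as $\tau\to0$.

Finally, $\tilde g_k(x)-g_k(\langle x\rangle-B)=o(n^{-1/2})$ uniformly, since $k=o(n)$. Together with (A16), this proves (A15).

*Step III. Nearly optimal tests rarely leave the baseline.* Choose tests with $\alpha_n\le\alpha$ and $\beta_n\ge\beta_n^*-1/n$. Theorem 1, applied to $T_n$ and $-T_n$, shows that the null distribution function of $T_n$ is within $C\omega_n$ of $\Phi$. Hence $c\ge z-C\omega_n$. By part (i), $\beta_n\ge\beta(z,\kappa)-Cn^{-1/2}$, so Theorem 2(ii) gives $c\le z+C\omega_n$.

Now (A6) at $j=0$ and property (b) yield
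$$\sum_{k\ge m}\mathbb E_\delta[I_kG_k(S_{n-k-1})]\le C\omega_n/\delta\le C\log n. \tag{A17}$$

Fix a small $\tau>0$. If $k\ge\tau n$ and $\tau\le|S_{n-k-1}|/\sqrt n\le1/\tau$, then $G_k\ge1/(C_\tau\sqrt n)$. By (A17), the number of such $k$ with $I_k=1$ is $o_P(n)$ under $\mathbb P_\delta$, and hence under $\mathbb P_0$ by contiguity. By (A1) and Chebyshev's inequality, the number of all other $k$ has null expectation at most $C\tau n+C\sqrt n$. Thus $\sum_kI_k=o_P(n)$ under $\mathbb P_0$, and (A15) applies.

We next show that the sum in (A14) is $o(\omega_n)$. By (A1), indices outside $[\sqrt n\log n,\,n/\log n]$ contribute $O(n^{-1/2}\log\log n)$. For indices inside, fix $A>1$ and split the expectation into three parts.

1. The event $|\langle S_{n-k-1}\rangle-B|>A\sqrt k$ contributes at most $Ce^{-A^2/8}\omega_n$, by (A1).
2. On its complement, $g_{2k}\le C_Ag_{k+1}$. The part where $\Lambda_{n-k-1}\le\tau$ contributes at most $C_A\{\mathbb P(\Lambda^*\le2\tau)+o(1)\}\omega_n$. Here (A15) is uniform over these indices, because it holds along every sequence of them.
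3. On the remaining event, $g_{2k}(\langle S_{n-k-1}\rangle-B)\le C_AG_k(S_{n-k-1})$ and $\Lambda_{n-k-1}>\tau$. Changing measure and using (A17) and $k\ge\sqrt n\log n$ bounds the contribution by $C_A/(\tau\sqrt n)$.

Divide by $\omega_n$ and let $n\to\infty$, then $\tau\to0$, then $A\to\infty$. This gives
$$\mathbb E_0u=\beta(c,0)+o(\omega_n). \tag{A18}$$

*Step IV. The upper bound.* For $|\vartheta|\le1$ and $l>0$,
$$l(1-\vartheta)+\nu\vartheta\ge\nu-2(\nu-l)^+, \tag{A19}$$
and the right side is bounded and continuous in $l$. Insert (A13), (A18) and (A19) into (A12), and apply (A15) with $k=m$. Since $p_\kappa=\nu p_0$,
$$\begin{aligned}\beta_n-\nu\alpha_n&\le\beta(c,\kappa)-\nu\beta(c,0)+\tfrac12a\omega_n\big\{p_\kappa-p_0\nu+2p_0\,\mathbb E(\nu-\Lambda^*)^+\big\}+o(\omega_n)\\&=\beta(z,\kappa)-\nu\alpha+ap_\kappa\Delta\,\omega_n+o(\omega_n).\end{aligned}\tag{A20}$$
The equality uses $c=z+O(\omega_n)$ and the fact that $\beta(c,\kappa)-\nu\beta(c,0)$ has zero derivative at $z$. As $\alpha_n\le\alpha$, this proves the upper bound in (ii).

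*Step V. Attainment.* Run Algorithm 1 with $c=z+t\omega_n$ for fixed $t$. It has $I_k=0$ for $k\ge m$. Hence (A15) and (A18) hold, and (A13) is an equality. Its choice of $\vartheta$ also gives equality in (A19). Therefore (A20) is an equality.

If $\gamma\ne0$, then $J>1$ and $\Lambda^*$ has no atoms, so (A15) applies to the indicator of $(\nu,\infty)$. If $\gamma=0$, then $s=0$. In either case, (A12) gives
$$\alpha_n=\alpha+p_0(t_0-t)\,\omega_n+o(\omega_n),\qquad t_0=a\,\mathbb P(\Lambda^*>\nu)-a/2 .$$
For each $t>t_0$, the size is eventually below $\alpha$, and
$$\beta_n=\beta(z,\kappa)+p_\kappa\{a\Delta-(t-t_0)\}\,\omega_n+o(\omega_n).$$
Letting $t$ decrease to $t_0$ sufficiently slowly with $n$ proves (iii) and the lower bound in (ii). ∎
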